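# Sets Clustering with the Optimal Number of Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In *sets clustering* we are given $n$ sets of at most $m$ points each, and we choose $k$ centers. Every set pays the $z$th power of the smallest distance between one of its points and a center. The known approximation scheme takes time exponential in $k$. When $k$ is part of the input, every finite approximation factor is NP-hard unless extra centers are allowed. We determine how many are needed.

In general metrics, a $(1+\varepsilon)$-approximation with $\lceil\beta k\rceil$ centers can be computed in polynomial time for
$$\beta=\max\Big\{m,\ \ln\frac{3^z-1}{\varepsilon}\Big\},$$
and under the Unique Games Conjecture every smaller $\beta$ is NP-hard. This holds whenever the maximum is at least $10z+5$, and thus for every $m$ once $\varepsilon$ is small.

For sets-$k$-means in $\mathbb R^d$ the error can be removed. In $(nm)^{O(d)}$ time we compute $\lceil k\max\{m,\,9\ln d+90\}\rceil$ centers whose cost is *at most the optimum* for $k$ centers. A logarithmic dependence on $d$ is necessary already for pairs, although for single points a PTAS needs no extra centers. Both algorithms are deterministic and round a linear relaxation.

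## 1 Introduction

Clustering usually treats a database record as a single point $p$ in a metric space $(\mathcal M,D)$. A set $C$ of $k$ centers serves this record at cost $\min_{c\in C}D(p,c)^z$, and we minimize the total cost. The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

**Sets clustering.** Jubran, Tukan, Maalouf and Feldman (2020) studied records that offer several alternative points, any one of which may be served. The input is a family $\mathcal P$ of $n$ sets of at most $m$ points, and
$$\mathrm{cost}(C)=\sum_{P\in\mathcal P}\ \min_{p\in P,\,c\in C}D(p,c)^z .$$
The Euclidean case with $z=2$ is called *sets-$k$-means*. For it they gave an exact algorithm with running time $(nmk)^{O(dk)}$, and a coreset that yields a near-linear time PTAS for fixed $k,m,d$. Both running times are exponential in $k$. The first open problem on their list is a relaxation to convex optimization. We study this relaxation and use it to find out what polynomial time can achieve when $k$ is large.

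**Example.** A city places $k$ charging stations, and each resident can charge near any of $m$ places that she visits daily. With hundreds of stations, exhaustive search is out of reach even on a coreset. How many stations must an efficient planner build to serve the residents as well as the best $k$ stations would?

### 1.1 Applications and Related Problems

**Facility location.** Candogan and Feng (2023) study clients with several locations in a model with opening costs instead of a bound on the number of centers. For two locations they obtain the factor $2.497$.

**Clustering of points.** For $m=1$, trading extra centers for lower cost goes back to Lin and Vitter (1992). The curve $1+2e^{-\beta}$ appears for facility location in the lower bounds of Guha and Khuller (1999) and Jain, Mahdian and Saberi (2002). Byrka and Aardal (2010) attain it for $\beta\geq1.678$. For recent progress see Byrka et al. (2026) and Hajiaghayi, Mahdian and Mirrokni (2026). Makarychev et al. (2016) treat Euclidean $k$-means with extra centers. In fixed dimension, $k$-means has a PTAS with no extra centers (Cohen-Addad, Klein and Mathieu, 2016; Friggstad, Rezapour and Salavatipour, 2016).

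**Clustering of shapes.** Finiteness of the sets matters. For lines, no constant blow-up in the number of centers suffices, since hitting lines by points is NP-hard to approximate within any constant (arXiv:2612.45013).

### 1.2 Why is it Hard?

**Vertex cover.** The cost is zero exactly when the centers hit every input set. Hence any finite approximation factor with $\beta k$ centers gives a $\beta$-approximation for vertex cover in $m$-uniform hypergraphs. This forces $\beta\ge m$.

**Set cover.** Even for $m=1$, an efficient algorithm with $\beta k$ centers may have to serve an $e^{-\beta}$ fraction of the input at three times the optimal distance. This forces $\beta\ge\ln((3^z-1)/\varepsilon)$.

**No slack.** Classical rounding (Chudak and Shmoys, 2003) scales a fractional solution by $\beta$, discards the farthest part of each client's service, and opens a center in each of several disjoint balls of unit mass. It can be adapted to sets when $\beta$ exceeds $m$ by a margin. At $\beta=m$ nothing can be discarded, because each of the $m$ points may see exactly one unit of mass. A tiny part of this unit may be very far away, and the classical guarantee is then unbounded.

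### 1.3 How Hard?

The two obstacles could add up, and the missing triangle inequality between sets could create others. The natural question is: **"what is the smallest number of centers with which sets clustering can be solved in polynomial time?"**

For general metrics and small $\varepsilon$, the answer is exactly the larger of the two obstacles. In fixed dimension the second obstacle is absent for points, but we show that it returns for pairs.

### 1.4 Main Contributions

**(i):** For every $m$ and every $\beta\ge m$, a polynomial time algorithm that opens $\lceil\beta k\rceil$ centers and has approximation factor $1+O_z(e^{-\beta})$. In particular, $mk$ centers give a constant factor; see Theorem 4.2.

**(ii):** For $\beta\ge\max\{m,10z+5\}$, the factor of the same algorithm is $1+(3^z-1)e^{-\beta}$, which is optimal. This gives the exact threshold stated in the abstract; see Corollary 5.3.

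**(iii):** For sets-$k$-means in $\mathbb R^d$ and $\beta\ge\max\{m,9\ln d+90\}$, an $(nm)^{O(d)}$ time algorithm whose cost is at most the optimum; see Theorem 4.4.

**(iv):** A proof that a PTAS for pairs in $\mathbb R^d$ needs $\Omega(k\log d)$ centers unless P = NP; see Theorem 5.2. For all $m\ge2$, the Euclidean threshold is therefore $\Theta(m+\log\min\{d,1/\varepsilon\})$.

We do not determine the optimal factor when $\beta<10z+5$. In that range, (i) determines the excess over $1$ up to a factor that depends only on $z$.

### 1.5 Novelty

We borrow bundles of mass at least $1/2$, and their pairing, from Charikar and Li (2012). The sampling step is pivotal sampling (Deville and Tillé, 1998; Srinivasan, 2001). The following ingredients are new.

**Overlap pays for failure.** Our rounding does not guarantee a center within three times a client's radius. Instead, about half of the client's mass lies in bundles within that distance. If there are few such bundles, then each overlaps the client substantially. The client is then served directly more often than under independent sampling. If there are many, they are unlikely to be all closed. The gain is inversely proportional to their number, while the risk is exponentially small in it.

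**Shaking.** In $\mathbb R^d$ a client typically has several open centers nearby. We move about half of the open centers slightly, in random directions. Each client benefits from the moves toward it and can ignore the others. This cancels the rounding loss without opening more centers.

**Pairs simulate dimension.** A pair can link two distant regions of $\mathbb R^d$. Hence a Label Cover instance can be spread over many regions that all reuse the same coordinates.

## 2 Definitions

Throughout, $z\ge1$ is a fixed integer and input numbers are rational.

**Definition 2.1 (Instance).** An $(n,m)$-set is a multiset $\mathcal P$ of $n$ nonempty subsets of $\mathcal M$, each of size at most $m$. We write $D(P,C)=\min_{p\in P,c\in C}D(p,c)$. In the *metric* problem, centers are chosen from a given finite set $F\subseteq\mathcal M$ of *facilities*. In *sets-$k$-means*, $\mathcal M=\mathbb R^d$, $z=2$, and centers are arbitrary points. In both, $\mathrm{OPT}_k$ is the minimum cost of at most $k$ centers.

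**Definition 2.2 ($(\alpha,\beta)$-approximation).** For $\alpha,\beta\geq 1$, an $(\alpha,\beta)$-approximation is a set of at most $\lceil\beta k\rceil$ centers whose cost is at most $\alpha\cdot\mathrm{OPT}_k$.

**Notation.** Balls consist of facilities: $B(P,r)=\{i\in F: D(P,i)\le r\}$ and $B(p,r)=B(\{p\},r)$. For $\mu\in[0,\infty)^F$, the *mass* of $Z\subseteq F$ is $\mu(Z)=\sum_{i\in Z}\mu_i$. Different facilities may share a position. We write $a_+=\max\{a,0\}$ and $\mathrm dr^z=zr^{z-1}\,\mathrm dr$.

## 3 Relaxation to Convex Optimization

**Definition 3.1 (Fractional solution).** A fractional solution is a vector $y\in[0,\infty)^F$ with $1\le y(F)\le k$. The fractional cost of a set $P$ is
$$\mathrm{LP}_y(P)=\min\Big\{\sum_{i\in F}x_i\,D(P,i)^z\ :\ 0\le x\le y,\ x(F)=1\Big\}.$$

The minimum uses the unit of mass that is closest to $P$. Hence
$$\mathrm{LP}_y(P)=\int_0^\infty s(r)\,\mathrm dr^z,\qquad\text{where } s(r)=\big(1-y(B(P,r))\big)_+ .\tag{1}$$

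In the metric problem, a linear program of polynomial size gives $y$ with
$$\sum_{P\in\mathcal P}\mathrm{LP}_y(P)\le\mathrm{OPT}_k .\tag{2}$$
In $\mathbb R^d$ there are infinitely many possible centers, but no discretization error is needed.

**Lemma 3.2.** *For sets-$k$-means, a finite set $F\subset\mathbb Q^d$ of facilities and a fractional solution $y$ satisfying (2) can be computed in time $(nm)^{O(d)}$ times a polynomial in the input length.*

## 4 Rounding for Sets Clustering

This section presents the algorithms and their guarantees. All proofs are in the appendix.

### 4.1 Algorithms

We round the scaled vector $\mu=\beta y$. We delete facilities of mass zero and split the others into copies at the same position, so that $0<\mu_i<1$ for all $i$. Let $X$ consist of all input points and all facilities.

**Overview and intuition behind Algorithm 1.** The algorithm sweeps over the radii and builds disjoint sets of facilities, called *bundles*. A facility that is in no bundle is *free*. *Seed* events ensure that a ball has little free mass at its own scale. *Join* events revisit the ball at three times that scale. They either place the whole ball in one bundle, or leave near it a *couple* of two bundles. A couple has mass at least $1$, and its bundles never change again.

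> **Algorithm 1: Bundles$(X,F,\mu)$**
>
> 1. For every $p\in X$ and $r\in\{D(p,i):i\in F\}$, create the event Seed$(p,r)$ with time $r$ and the event Join$(p,r)$ with time $3r$.
> 2. Process the events by increasing time, with Seed events first in case of ties.
>    - **Seed$(p,r)$.** If the free facilities in $B(p,r)$ have mass at least $1/2$, make them a new bundle with *origin* $p$.
>    - **Join$(p,r)$.** If $\mu(B(p,r))<1/2$, or $B(p,r)$ meets a bundle that is in a couple, do nothing. Otherwise, if $B(p,r)$ meets at least two bundles, declare two of them a couple. Otherwise, add the free facilities of $B(p,r)$ to the unique bundle that it meets.

**Overview and intuition behind Algorithm 2.** We maintain values $x_i$, initially $\mu_i$, and a partition of $F$ into *groups*, initially singletons. Each group has a *carrier* whose value is in $[0,1)$. Its other members have value $0$ or $1$. To *merge* two groups whose carriers have values $a$ and $b$, we do the following.

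- If $a+b<1$, one carrier gets the value $a+b$ and becomes the new carrier, and the other gets $0$. The first carrier gets $a+b$ with probability $a/(a+b)$. If $a=b=0$, the choice is arbitrary.
- If $a+b\ge1$, one carrier gets the value $1$. The other gets $a+b-1$ and becomes the new carrier. The first carrier gets $1$ with probability $(1-b)/(2-a-b)$.

A merge preserves the sum of the values and the expectation of each value.

> **Algorithm 2: Round$(X,F,\mu)$**
>
> 1. Run Algorithm 1. Whenever a bundle is created or enlarged, merge the groups inside it into one group.
> 2. For every couple, merge its two groups.
> 3. Merge all the remaining groups.
> 4. Return $S=\{i: x_i>0\}$.

Merges are performed in an order that does not depend on the random choices. The output has $\lceil\mu(F)\rceil\le\lceil\beta k\rceil$ facilities.

### 4.2 Main Theorems

The main technical result bounds the expected cost of each set separately.

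**Lemma 4.1.** *Let $y$ be a fractional solution, let $\beta\ge m$, and let $S$ be the output of Algorithm 2 for $\mu=\beta y$. For every $P\in\mathcal P$:*

*(i) $\mathbb E\,D(P,S)^z\le(1+15^ze^{1-\beta})\,\mathrm{LP}_y(P)$.*

*(ii) If $\beta\ge10z+5$, then $\mathbb E\,D(P,S)^z\le\big(1+(3^z-1)e^{-\beta}\big)\,\mathrm{LP}_y(P)$.*

**Theorem 4.2.** *Let $\beta\ge m$ be rational. An $(\alpha,\beta)$-approximation for metric sets clustering can be computed deterministically, in time polynomial in the input length and $\beta k$, where*
$$\alpha=\begin{cases}1+(3^z-1)e^{-\beta}&\text{if }\beta\ge10z+5,\\ 1+15^ze^{1-\beta}&\text{otherwise.}\end{cases}$$
*The same holds for sets-$k$-means, with an additional factor of $(nm)^{O(d)}$ in the running time.*

### 4.3 No Loss in Euclidean Space

**Overview and intuition behind Algorithm 3.** Let $z=2$ and $F\subset\mathbb R^d$. The *scale* $\sigma_i\geq0$ of a facility is defined by
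$$\sigma_i^2=\int_0^\infty\big(1-\mu(B(i,r))\big)_+\,\mathrm dr^2 .$$
It measures how far we must go from $i$ to find an open center. We move $i$ by an amount proportional to $\sigma_i$, so that the gain from moving is on the same scale as the loss from rounding.

> **Algorithm 3: Shake$(X,F,\mu)$**
>
> 1. For every $i\in F$, choose a rational $\tau_i\in\big[\sigma_i/(12\sqrt d),\ \sigma_i/(6\sqrt d)\big]$.
> 2. Independently for every $i$: with probability $1/2$, let $i$ *stay* and put $\phi(i)=i$. Otherwise put $\phi(i)=i+\tau_i\xi$, where $\xi$ is uniform in $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$.
> 3. Independently run Algorithm 2 to obtain $S$, and return $\phi(S)$.

**Lemma 4.3.** *Let $y$ be a fractional solution, let $\beta\ge\max\{m,\,9\ln d+90\}$, and let $\mu=\beta y$. Then $\mathbb E\,D(P,\phi(S))^2\le\mathrm{LP}_y(P)$ for every $P\in\mathcal P$.*

**Theorem 4.4.** *Let $\beta\ge\max\{m,\,9\ln d+90\}$ be rational. A $(1,\beta)$-approximation for sets-$k$-means in $\mathbb R^d$ can be computed deterministically, in time $(nm)^{O(d)}$ times a polynomial in the input length and $\beta k$.*

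## 5 Lower Bounds

The two obstacles of Section 1.2 follow from known results. Part (ii) below is the argument of Guha and Khuller (1999).

**Proposition 5.1.** *Let $\alpha,\beta\ge1$ be constants.*

*(i) Computing an $(\alpha,\beta)$-approximation for $(n,m)$-sets on the real line is NP-hard if $\beta<m-1$. Under the Unique Games Conjecture (UGC), it is NP-hard if $\beta<m$.*

*(ii) If $\alpha<1+(3^z-1)e^{-\beta}$, computing an $(\alpha,\beta)$-approximation for the metric problem is NP-hard, even for $m=1$.*

For $m=2$, a recent preprint (OpenAI, 2026) removes the need for UGC in (i). We do not rely on it.

The next bound is new. It has no analogue for $m=1$, where a PTAS exists in every fixed dimension.

**Theorem 5.2.** *There is an absolute constant $c$ with the following property. For every integer $\beta\ge1$ and every fixed $d\ge2^{c\beta}$, it is NP-hard to compute a $(1+2^{-c\beta},\beta)$-approximation for sets-$k$-means of pairs in $\mathbb R^d$.*

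**Corollary 5.3 (Optimal number of centers).** *Assume P $\ne$ NP. Let $\beta^*$ be the infimum of the values $\beta$ for which a $(1+\varepsilon,\beta)$-approximation for $(n,m)$-sets can be computed in polynomial time.*

*(i) In the metric problem, under UGC, $\beta^*=\max\{m,\ln((3^z-1)/\varepsilon)\}$ whenever $\varepsilon>0$ and this maximum is at least $10z+5$.*

*(ii) For sets-$k$-means with fixed $d$, $m\ge2$ and $\varepsilon\in[0,1/2]$, we have $\beta^*=\Theta(m+\log\min\{d,1/\varepsilon\})$, with absolute constants. Under UGC, $\beta^*=m$ whenever $m\ge9\ln d+90$.*

*Proof.* Part (i) combines Theorem 4.2 with Proposition 5.1. In part (ii), the upper bounds are Theorems 4.2 and 4.4. The lower bounds are Proposition 5.1(i) and Theorem 5.2. ∎

## 6 Conclusions and Open Problems

The linear relaxation of sets clustering leads to the optimal number of centers for small errors in general metrics. In $\mathbb R^d$ it gives the optimal number up to a constant factor, and exactly when $m$ is at least logarithmic in $d$.

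We did not optimize the constants $10z+5$ and $9\ln d+90$, but our method does not seem to reach the smallest values of $\beta$. Two concrete questions remain for pairs with $2k$ centers. Is the factor $1+2e^{-2}$ achievable for sums of distances? Is there a PTAS in the plane? Near-linear time implementations are also open.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean $k$-means. *SoCG*, 2015.
- J. Byrka, K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM J. Comput.*, 2010.
- J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-clustering via iterative randomized rounding. arXiv:2604.06046, 2026.
- O. Candogan, Y. Feng. Mobility data in operations: the facility location problem. Preprint, 2023.
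- M. Charikar, S. Li. A dependent LP-rounding approach for the $k$-median problem. *ICALP*, 2012.
- F. Chudak, D. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.*, 2003.
- V. Cohen-Addad, Karthik C. S., E. Lee. Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $L_p$ metrics. *SODA*, 2022.
- V. Cohen-Addad, P. Klein, C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *FOCS*, 2016.
- J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
- I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.
- I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
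- Z. Friggstad, M. Rezapour, M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *FOCS*, 2016.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 1999.
- M. Hajiaghayi, M. Mahdian, V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.
- K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.
- I. Jubran, M. Tukan, A. Maalouf, D. Feldman. Sets clustering. *ICML*, 2020.
- S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 2008.
- J.-H. Lin, J. S. Vitter. Approximation algorithms for geometric median problems. *Inform. Process. Lett.*, 1992.
- C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.
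- K. Makarychev, Y. Makarychev, M. Sviridenko, J. Ward. A bi-criteria approximation algorithm for $k$-means. *APPROX*, 2016.
- OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Ruling out constant-factor approximations for hitting lines and point guarding. arXiv:2612.45013.

## A Solving the Relaxation in $\mathbb R^d$

**Proof of Lemma 3.2.** A *selection* $Q$ is a nonempty subfamily of $\mathcal P$ together with one chosen point from each of its sets. Let $\kappa(Q)$ be the sum of squared distances from the chosen points to their centroid. Consider the linear program
$$\min\sum_Q\kappa(Q)\,y_Q\quad\text{subject to}\quad\sum_{Q\ni P}y_Q\ge1\ \ (P\in\mathcal P),\qquad\sum_Qy_Q\le k,\qquad y\ge0 .$$
The clusters of an optimal solution form a feasible point, so the value is at most $\mathrm{OPT}_k$.

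The dual has variables $v_P,\lambda\ge0$ and constraints $\sum_{P\in Q}v_P-\kappa(Q)\le\lambda$. Since the centroid minimizes the sum of squared distances, these constraints all hold if and only if
$$\sum_{P\in\mathcal P}\ \max_{p\in P}\big(v_P-\|p-c\|^2\big)_+\le\lambda\qquad\text{for all }c\in\mathbb R^d .$$
For a fixed $c$, a best selection is determined by comparing the numbers $v_P$ and $\|p-c\|^2$, $p\in P$, within each set $P$. These comparisons are the signs of $O(nm^2)$ affine functions of $(c,\|c\|^2)\in\mathbb R^{d+1}$. We enumerate the $(nm)^{O(d)}$ faces of this hyperplane arrangement and test the selection of each face. This gives a separation oracle, which is a variant with penalties of the exact sets-mean algorithm of Jubran et al. (2020).

All coefficients have polynomial length. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore returns an optimal primal solution of polynomial support. Place a facility of mass $y_Q$ at the centroid of each $Q$ in the support. Serving $P$ by the selections that contain it proves (2). ∎

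## B Main Theorems with Full Proof

### B.1 Bundles and Sampling

**Lemma B.1.** *Algorithm 1 is well defined and has the following properties.*

*(i) At time $t$, every bundle has mass at least $1/2$ and diameter at most $2t$.*

*(ii) After all events of time at most $t$, the free mass in $B(p,t)$ is less than $1/2$ for every $p\in X$.*

*(iii) Let $p\in X$ and $\mu(B(p,r))\ge1/2$. Then $B(p,15r)$ contains a couple, or at some moment there is a bundle $K$ with $B(p,r)\subseteq K\subseteq B(p,15r)$.*

*Proof.* Every nonempty ball around $p$ equals the ball of an event whose radius is no larger. It thus suffices to consider the radii of events. Right after Seed$(p,r)$, the free mass in $B(p,r)$ is less than $1/2$, and it never increases. This proves (ii).

For (i), the mass bound holds by construction. We show by induction on the events that at time $t$, a bundle with origin $o$ lies in $B(o,t)$. This is clear for a new bundle. Consider Join$(p,r)$ with $\mu(B(p,r))\ge1/2$. Right after Seed$(p,r)$, some $i\in B(p,r)$ belonged to a bundle $K$, so the Join event is well defined. By induction, $D(i,o)\le r$, where $o$ is the origin of $K$. If the event enlarges a bundle, that bundle is $K$. The added facilities are within $2r$ of $i$, hence within $3r$ of $o$, and the current time is $3r$.

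For (iii), consider the moment after Join$(p,r)$. If $B(p,r)$ lies in a single bundle, that bundle is contained in $B(p,7r)$ by (i). Otherwise $B(p,r)$ meets a couple that was formed by some Join$(p',r')$ with $r'\le r$. Both of its bundles have diameter at most $6r'$ and meet $B(p',r')$. The couple therefore has diameter at most $14r'$ and lies in $B(p,15r)$. ∎

Put $g(w)=(1-w)e^w$. On $[0,1)$ this function is decreasing and log-concave, and $g(w)\le e^{-w^2/2}$.

**Lemma B.2.** *Every couple meets $S$, and so does every bundle of mass at least $1$, taken at any moment. Moreover, let $K_1,\dots,K_N$, where $N\ge0$, be distinct bundles taken at the same moment, each of mass less than $1$. Then for every $Z\subseteq F$,*
$$\Pr[S\cap Z=\emptyset]\le e^{-\mu(Z)}\prod_{j=1}^Ng\big(\mu(K_j\cap Z)\big).$$

*Proof.* The values in a group sum to its mass, and the carrier has value less than $1$. So a group of mass at least $1$ has a member of value $1$, and this value is final. This proves the first claim.

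Let $\Psi=\prod_{i\in Z}(1-x_i)$. A merge does not increase the expectation of $\Psi$. Indeed, if at most one of the two carriers is in $Z$, the expectation is unchanged. If both are, the factor $(1-a)(1-b)$ becomes $(1-a-b)_+$, which is no larger. At the end, $\Psi=1$ if $S\cap Z=\emptyset$. Hence the probability is at most the expectation of $\Psi$ at the given moment.

Up to that moment, different bundles were processed independently and free facilities were not touched. The expectation therefore factors over the bundles and the free facilities. By the argument above, each such part $L$ contributes at most $\prod_{i\in L\cap Z}(1-\mu_i)\le e^{-\mu(L\cap Z)}$.

In $K_j$ only the carrier has a nonzero value. Writing $w=\mu(K_j\cap Z)$, its contribution is exactly
$$\mathbb E\Big[1-\sum_{i\in K_j\cap Z}x_i\Big]=1-w=e^{-w}g(w).\qquad∎$$

**Lemma B.3.** *If $p\in X$ and $Z\supseteq B(p,15r)$, then*
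$$\Pr[S\cap Z=\emptyset]\le e\,\big(1-\mu(B(p,r))\big)_+\,e^{-\mu(Z)}.$$

*Proof.* If $\mu(B(p,r))<1/2$, use Lemma B.2 with $N=0$. Otherwise apply Lemma B.1(iii). If it gives a couple, or a bundle of mass at least $1$, the probability is zero. In the remaining case, apply Lemma B.2 to $K$ and note that $g(\mu(K))\le e(1-\mu(K))\le e(1-\mu(B(p,r)))$. ∎

### B.2 Proof of Lemma 4.1

Fix $P$. Let $T=D(P,S)$, let $M(r)=\mu(B(P,r))$, and let $s$ be as in (1). Then $M(r)\ge\beta(1-s(r))$. Since $|P|\le\beta$, for every $r$ some $p\in P$ has $\mu(B(p,r))\ge1-s(r)$. Lemmas B.2 and B.3, applied to $Z=B(P,t)$, give
$$\Pr[T>t]\le e^{-M(t)}\min\{1,\ e\,s(t/15)\}.\tag{3}$$

**Part (i).** For $u,s\in[0,1]$ we have $ue^{\beta s}\le(e^{\beta s}-1)+u\le e^\beta s+u$. Hence (3) yields
$$\Pr[T>t]\le s(t)+e^{1-\beta}s(t/15).$$
Integrate against $\mathrm dt^z$ and use (1).

**Part (ii).** Let
$$s_0=\frac1{10\beta},\qquad r_0=\min\{r\ge0:s(r)\le s_0\},\qquad A=B(P,r_0).\tag{4}$$
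Then $\mu(A)\ge\beta-0.1$.

**Claim.** *There are $\gamma,\varphi\ge0$ with $\gamma+2\cdot5^z\varphi\le1$ such that*
$$\Pr[T>t]\le\gamma\,e^{-M(t)}\ \text{ for all }t\ge r_0,\qquad\Pr[T>3r_0]\le\varphi\,e^{-\mu(A)}.$$

*Proof of the claim.* Consider the moment after all events of time at most $r_0$. Let $K_1,\dots,K_N$ be the bundles that meet $A$ at that moment. By Lemma B.1(i), they lie in $B(P,3r_0)$. If one of them has mass at least $1$, take $\gamma=1$ and $\varphi=0$.

Otherwise let $w_j=\mu(K_j\cap A)$ and $W=\sum_jw_j$. By Lemma B.1(ii), the free mass in $A$ is at most $|P|/2\le\beta/2$. Therefore
$$W\ge\beta/2-0.1\ge5z+2.4 .$$
Define
$$\gamma=\prod_jg(w_j),\qquad\varphi=\prod_j\big(1-\mu(K_j)\big)e^{w_j}.$$
The first probability bound is Lemma B.2 for $Z=B(P,t)\supseteq A$, since $g$ is decreasing. The second is Lemma B.2 for $Z=A\cup\bigcup_jK_j$, whose mass is $\mu(A)+\sum_j(\mu(K_j)-w_j)$.

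It remains to compare $\gamma$ and $\varphi$. Put $u_j=\max\{w_j,1/2\}\le\mu(K_j)$ and $U=\sum_ju_j$. Then $U\ge W$ and $U\ge N/2$. By log-concavity and $g(0)=1$, for $u\in[1/2,1)$ we have $g(u)\le g(1/2)^{2u}\le e^{-0.386u}$. Thus
$$\varphi\le\prod_jg(u_j)\le e^{-0.386U}.$$
By the Cauchy–Schwarz inequality,
$$\gamma\le e^{-\sum_jw_j^2/2}\le e^{-W^2/(2N)}\le e^{-W^2/(4U)} .$$
Using $1-e^{-x}\ge x/(1+x)$, we obtain
$$\frac{\varphi}{1-\gamma}\le e^{-0.386U}\Big(1+\frac{4U}{W^2}\Big).$$
The right-hand side decreases in $U$, because $4/W^2<0.386$. Substituting $U=W\ge5z+2.4$ gives
$$\frac{2\cdot5^z\varphi}{1-\gamma}\le2\cdot5^z\cdot1.55\,e^{-0.386(5z+2.4)}\le1.23\cdot0.73^z<1 .$$
This proves the claim. ∎

For $t\ge r_0$ we have $\beta s(t)\le0.1$, so $e^{\beta s(t)}\le1+2\beta s(t)$. Together with (3) and the claim, this gives
$$e^\beta\Pr[T>t]\le\begin{cases}e^{\beta s(t)},&t<r_0,\\ \gamma+2\beta s(t),&r_0\le t<3r_0,\\ e^{0.1}\varphi,&3r_0\le t<15r_0,\\ 4\,s(t/15),&t\ge15r_0 .\end{cases}$$
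We integrate against $\mathrm dt^z$. Since $e^{0.1}15^z\le2\cdot5^z(3^z-1)$, the terms with $\gamma$ and $\varphi$ contribute at most
$$r_0^z\big((3^z-1)\gamma+e^{0.1}15^z\varphi\big)\le(3^z-1)\,r_0^z .$$
Therefore
$$e^\beta\,\mathbb E\,T^z\le\int_0^{r_0}\big(e^{\beta s(t)}+3^z-1\big)\,\mathrm dt^z+(2\beta+4\cdot15^z)\int_{r_0}^\infty s(t)\,\mathrm dt^z .\tag{5}$$

Since $\beta\ge10z+5\geq15$, both $20\beta$ and $15^z$ are at most $e^{\beta/2}$. Hence $20\beta\cdot15^z\le e^\beta$, and the coefficient of the second integral is at most $e^\beta$.

In the first integral $s(t)\in[s_0,1]$, and on this interval
$$e^{\beta s}+3^z-1\le(e^\beta+3^z-1)\,s .$$
To see this, note that the left-hand side is convex and that equality holds at $s=1$. At $s=s_0$ the left-hand side is at most $2\cdot3^z\le e^\beta/(10\beta)=e^\beta s_0$.

So the right-hand side of (5) is at most $(e^\beta+3^z-1)\,\mathrm{LP}_y(P)$. ∎

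### B.3 Proof of Theorem 4.2

Compute $y$ satisfying (2), using Lemma 3.2 in the Euclidean case. By Lemma 4.1, the expected cost of Algorithm 2 is at most $\alpha\cdot\mathrm{OPT}_k$. We remove the randomness by conditional expectations.

The merges form a fixed binary tree whose leaves are the facilities. The carrier's value at a node is the fractional part of the mass below the node, which is not random. Each merge is thus an independent coin of known bias that selects the surviving carrier. Whether the other carrier is opened is known in advance.

Suppose some coins have been fixed, and let $Z\subseteq F$. For each node we compute two probabilities. Both require that no facility of $Z$ has received the value $1$ in the node's subtree. One also requires that the node's carrier is in $Z$, and the other that it is not. The two numbers at a node are determined by those of its children and by its coin. The numbers at the root give $\Pr[S\cap Z=\emptyset]$.

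Doing this for the polynomially many sets $Z=B(P,t)$ gives the conditional expected cost exactly. We can therefore fix the coins one at a time without increasing it. In the Euclidean case, all comparisons and costs can be computed from squared distances, which are rational. ∎

## C No Loss in Euclidean Space

### C.1 Proof of Lemma 4.3

Fix $P$ and keep the notation $s$, $M$ and (4), now with $z=2$. Put
$$T=D(P,\phi(S)),\qquad J=\int_{r_0}^\infty s(t)\,\mathrm dt^2,\qquad\eta=e^{-(\beta-0.1)/4}.$$
The assumption $\beta\ge9\ln d+90$ gives $(\beta-0.1)/4\ge17+\ln\beta+2\ln d$. That is,
$$\eta\le\frac{e^{-17}}{\beta d^2}.\tag{6}$$

**Scales.** The number $\sigma_i^2$ is the minimum of $\sum_j\nu_j\|i-j\|^2$ over $0\le\nu\le\mu$ with $\nu(F)=1$. Minkowski's inequality therefore gives $\sigma_j\le\sigma_i+\|i-j\|$.

Take the $\beta$ units of $\mu$ that are closest to $P$, and assign each part to its nearest point of $P$. Some $h\in P$ receives at least one unit. Of these $\beta$ units, exactly $\beta s(r)$ lie farther than $r$ from $P$. Hence
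$$\mu(B(h,r))\ge1-\beta s(r)\qquad\text{for all }r .$$
In particular, $H=B(h,r_0)$ has mass at least $0.9$. For $i\in H$ and $r\ge r_0$ we have $B(i,2r)\supseteq B(h,r)$, so
$$\sigma_i^2\le4r_0^2+4\beta J\qquad\text{for all } i\in H.\tag{7}$$
Let $i^*$ have the smallest scale in $H$, and put $\sigma=\sigma_{i^*}$.

If $Z$ is a random set whose members are chosen independently, then
$$\mathbb E\,e^{-\mu(Z)}\le e^{-\mathbb E\mu(Z)/2},\tag{8}$$
because $1-e^{-\mu_i}\ge\mu_i/2$.

**Distances above $r_0$.** Let $\mathcal E$ be the event that $S$ contains no facility of $A$ that stays. Outside $\mathcal E$ we have $T\le r_0$. Let $\rho=D(i^*,S)$. Condition on the choices in step 2 of Algorithm 3, apply Lemmas B.2 and B.3, and then apply (8) to the staying facilities of $A$. This gives
$$\Pr[\mathcal E]\le\eta,\qquad\Pr[\mathcal E\text{ and }\rho>15r]\le e\,\eta\,\big(1-\mu(B(i^*,r))\big)_+ .$$
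Integrating, $\mathbb E[\rho^2\mathbf 1_{\mathcal E}]\le225e\,\eta\sigma^2\le625\,\eta\sigma^2$.

The facility of $S$ nearest to $i^*$ has scale at most $\sigma+\rho$, and it moves by at most its scale. Hence $T\le r_0+\zeta$, where $\zeta=2\rho+\sigma$. By Minkowski's inequality, $\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le51^2\eta\sigma^2$. By Cauchy–Schwarz, $\mathbb E[\zeta\mathbf 1_{\mathcal E}]\le51\eta\sigma$. Thus
$$\mathbb E\,(T^2-r_0^2)_+\le\eta\,\big(102\,r_0\sigma+2601\,\sigma^2\big).\tag{9}$$

**Distances below $r_0$.** Let $Z_t=\{i:D(P,\phi(i))\le t\}$. Facilities that stay contribute $M(t)/2$ to $\mathbb E\mu(Z_t)$. For $t<r_0$, Lemma B.2 and (8) give
$$\Pr[T>t]\le e^{-\mathbb E\mu(Z_t)/2}\le e^{-\beta(1-s(t))/4}\le s(t).\tag{10}$$
The last inequality holds on $[s_0,1]$ by convexity: it is an equality at $s=1$, and at $s=s_0$ it says $\eta\le s_0$, which follows from (6). Integrating,
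$$\mathbb E\min\{T,r_0\}^2\le\mathrm{LP}_y(P)-J .\tag{11}$$

It remains to pay for (9).

**Case 1: $r_0^2<\beta J$.** By (7), $\sigma^2\le8\beta J$. So (9) is at most $10^5\eta\beta J$, which is at most $J$ by (6). Adding (11) proves the lemma in this case.

**Case 2: $r_0^2\ge\beta J$.** By (7), every $i\in H$ has $\sigma\le\sigma_i\le3r_0$, and so $\tau_i\le r_0/(2\sqrt d)$. Let $a=\|h-i\|\le r_0$. One of the $2d$ directions $\xi$ satisfies $\langle\xi,h-i\rangle\ge a/\sqrt d$. The facility $i$ moves in this direction with probability $1/(4d)$, and then
$$\|h-\phi(i)\|^2\le a^2-\frac{2a\tau_i}{\sqrt d}+\tau_i^2\le r_0^2-\frac{r_0\tau_i}{\sqrt d}\le r_0^2-\Delta,\qquad\text{where }\Delta=\frac{r_0\sigma}{12d}.$$
The second inequality follows by convexity in $a$ from the cases $a=0$ and $a=r_0$.

Hence, for $r_0^2-\Delta\le t^2<r_0^2$, the moving facilities add at least $0.9/(4d)$ to $\mathbb E\mu(Z_t)$. In this range, (10) improves by the factor $e^{-0.9/(8d)}\le1-1/(20d)$. Since $s(t)\ge s_0$ there, (11) improves by at least
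$$\frac{s_0\Delta}{20d}=\frac{r_0\sigma}{2400\,\beta d^2}.$$
On the other hand, $\sigma\le3r_0$ implies that (9) is at most $10^4\eta\,r_0\sigma$. This is at most the improvement, by (6) and $e^{17}>2.4\cdot10^7$. ∎

### C.2 Proof of Theorem 4.4

By Lemmas 3.2 and 4.3, Algorithm 3 has expected cost at most $\mathrm{OPT}_k$. We derandomize as in Section B.3, with $Z_t$ in place of $B(P,t)$. Each leaf now has an additional independent random choice with $2d+1$ outcomes, which determines whether it belongs to $Z_t$. The same recursion computes the conditional expectations. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 5.1

For every $\delta>0$, vertex cover in $m$-uniform hypergraphs is NP-hard to approximate within $m-1-\delta$ when $m\geq3$ (Dinur et al., 2005). Under UGC it is NP-hard within $m-\delta$ (Khot and Regev, 2008). Set cover on $n$ elements is NP-hard to approximate within $(1-\delta)\ln n$ (Dinur and Steurer, 2014). In both reductions we try all values $k$ of the optimum. Bounded values of $k$ are handled by exhaustive search, so the ceiling in $\lceil\beta k\rceil$ is negligible.

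**(i)** Place the vertices at distinct integers, and let the edges be the input sets. If there is a vertex cover of size $k$, then $\mathrm{OPT}_k=0$. An $(\alpha,\beta)$-approximation then has cost zero, so it contains a vertex cover.

**(ii)** Let the sets be the facilities and the elements be singleton inputs. The distance between an element and a set is $1$ if they are incident and $3$ otherwise. All other nonzero distances are $2$.

An $(\alpha,\beta)$-approximation leaves at most a fraction $(\alpha-1)/(3^z-1)$ of the elements uncovered. This fraction is at most some constant $f\in(0,e^{-\beta})$. Repeating on the uncovered elements gives a cover of size at most $\lceil\beta k\rceil(1+\ln n/\ln(1/f))$. Since $\ln(1/f)>\beta$, this beats the set cover threshold. ∎

### D.2 Proof of Theorem 5.2

The reduction uses the complementary subsets gadget of Lund and Yannakakis (1994). Representing sets by indicator vectors follows Awasthi et al. (2015) and Cohen-Addad, Karthik and Lee (2022).

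**Label Cover.** An instance is a bipartite graph on a vertex set $V$, an alphabet $\Sigma$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for every edge $uw$, where $u$ is on the left. A labeling $\ell$ satisfies $uw$ if $\pi_{uw}(\ell(u))=\ell(w)$.

For every $\delta\in(0,1/2)$ there is an alphabet of size $q\le\delta^{-O(1)}$ for which the following is NP-hard on biregular graphs: distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a $\delta$ fraction (Arora et al., 1998; Raz, 1998; Feige, 1998).

We may assume that the graph is regular. To arrange this, take copies of the two sides so that their total sizes agree, and put a copy of the instance between every left copy and every right copy. This does not change the optimal fraction.

**Construction.** Set
$$\delta=\frac1{256\beta^2},\qquad\omega=2^{-16\beta-2},\qquad\theta=\frac{\omega}{16q},\qquad N=\Big\lceil\frac{256\,\beta q^3}{\omega\,\theta^4}\Big\rceil .$$
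For each $a\in\Sigma$, create a *label block* of $N$ coordinates and a *padding block* of $16\beta N$ coordinates. The number of coordinates is $q(1+16\beta)N=2^{O(\beta)}$. Any further coordinates of $\mathbb R^d$ are unused.

A *choice* picks one coordinate from each block. Given a choice and $A\subseteq\Sigma$, let $x(A)$ be the $0/1$ vector that has, for each $a\in\Sigma$, a single $1$ at the chosen coordinate of

- the label block of $a$, if $a\in A$;
- the padding block of $a$, if $a\notin A$.

Thus $\|x(A)\|^2=q$. Fix integer points $o_v$, $v\in V$, whose pairwise distances exceed $4\sqrt q$.

To generate a random pair, pick independently a uniform edge $uw$, a uniform subset $I\subseteq\Sigma$, and uniform choices at $u$ and at $w$. The pair is
$$\big\{\,o_u+x(\pi_{uw}^{-1}(I)),\ \ o_w+x(\Sigma\setminus I)\,\big\},$$
where each vector uses the choice at its own vertex. The input $\mathcal P$ lists all outcomes, which is a constant number per edge. Let $k=N|V|$.

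**Completeness.** Suppose $\ell$ satisfies all edges. For every $v$, open $o_v+\mathbf e_j$ for all $j$ in the label block of $\ell(v)$. For each pair, either $\ell(u)\in\pi_{uw}^{-1}(I)$ or $\ell(w)\in\Sigma\setminus I$. So every pair costs at most $q-1$.

**Soundness.** Suppose no labeling satisfies more than a $\delta$ fraction of the edges, and let $|C|\le\beta k$. Define the *gain* of a pair $P$ to be $(q-D(P,C)^2)_+$. We show that the expected gain is at most $1-\omega/4$.

A center that gives positive gain through a point $o_v+x$ lies within $2\sqrt q$ of $o_v$. This holds for at most one $v$. Discard the centers for which there is no such $v$, and write each remaining center as $o_v+c$ with $\|c\|^2\le4q$. It offers $o_v+x$ the gain $2\langle x,c\rangle-\|c\|^2$.

*Step 1: a center distributes at most one unit.* Let $f_{v,j}$ be the maximum of $(2c_j-\|c\|^2)_+$ over the centers at $v$, or $0$ if there are none. If a center has $t$ positive terms, then
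$$\sum_j\big(2c_j-\|c\|^2\big)_+\le2\sqrt t\,\|c\|-t\|c\|^2\le1 .$$
Hence $f_{v,j}\le1$ and $\sum_{v,j}f_{v,j}\le\beta k$.

*Step 2: a center rarely helps a point in two coordinates.* Call $j$ *heavy* for $c$ if $c_j>\theta$. A center has at most $4q/\theta^2$ heavy coordinates. Call a pair *bad* if the support of one of its two vectors contains two heavy coordinates of a single center at that vector's vertex.

Two given coordinates both lie in a support with probability at most $1/N^2$. By regularity, the expected number of centers at $u$ and $w$ together is at most $2\beta N$. Therefore
$$\Pr[\text{bad}]\le2\beta N\cdot\frac{16q^2}{\theta^4N^2}\le\frac{\omega}{8q}.$$
Let $f^*$ be the largest $f_{v,j}$ over the two supports. The gain of a pair that is not bad is at most $f^*+2q\theta=f^*+\omega/8$. Every gain is at most $q$. Thus
$$\mathbb E[\text{gain}]\le\mathbb Ef^*+\omega/4 .\tag{12}$$

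*Step 3: many pairs have $f^*\le1/2$.* Call $(v,j)$ *marked* if $f_{v,j}>1/2$. By Step 1, at most $2\beta N|V|$ of these are marked. Draw the choices at all vertices before drawing the edge. Let $L_v$ be the set of labels whose chosen coordinate in their label block is marked at $v$. Each of the following events has probability at most $1/4$.

1. $|L_u|+|L_w|>16\beta$. Indeed, the expectation of this sum is at most $4\beta$.
2. Some chosen padding coordinate at $u$ or $w$ is marked. The expected number of such coordinates is at most $4\beta N/(16\beta N)$.
3. $|L_u|+|L_w|\le16\beta$ and $\pi_{uw}(L_u)\cap L_w\ne\emptyset$. To see this, fix the choices and label every vertex by a uniform member of its list, or arbitrarily if the list is empty. Each such edge is satisfied with probability at least $1/(8\beta)^2$. So these edges form at most a $64\beta^2\delta=1/4$ fraction.

With probability at least $1/4$, none of the three events occurs. Given this, with probability at least $2^{-16\beta}$ the set $I$ contains $L_w$ and avoids $\pi_{uw}(L_u)$. Then neither support contains a marked coordinate. Hence $\Pr[f^*\le1/2]\ge\omega$, and $\mathbb Ef^*\le1-\omega/2$.

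By (12), the expected gain is at most $1-\omega/4$. So the average cost of a pair is at least $q-1+\omega/4$, whereas in the satisfiable case it is at most $q-1$. A $(1+\omega/(4q),\beta)$-approximation therefore distinguishes the two cases. Since $\omega/(4q)=2^{-O(\beta)}$, the theorem follows. ∎
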